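# How Large Must a Neural Network Be to Approximate a Product?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Srikant showed that a deep network of rectifier linear units (ReLUs) and binary step units approximates a product of $p$ normalized linear forms with a number of neurons logarithmic in $1/\varepsilon$. We determine how far this bound can be improved when $p$ and $\varepsilon$ vary together. For $x_1\cdots x_p$ on the unit cube there is a sharp threshold at one neuron per factor. With $N$ neurons and $p^{\delta}\le N\le(1-\delta)p$, the best uniform error over all depths is $\Theta(N^{-1/2})$, and one hidden layer attains it up to logarithmic factors. With $(1+\delta)p$ neurons the error drops to $1/p$, up to logarithmic factors. Once $N/p$ exceeds a constant, it is $p^{-1}2^{-\Theta(N/p)}$. We also show that the optimal number of nonzero weights is $\Theta(p\log(2+\frac1{p\varepsilon}))$, so the standard bound $O(p\log\frac p\varepsilon)$ is not tight. Our upper bounds on the number of neurons hold for every product of normalized linear forms, in any input dimension.

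## 1 Introduction

Multiplication is the basic step in most constructions that approximate smooth functions by deep networks. Liang & Srikant (2017, Theorem 8) considered the products

$$f(x)=\prod_{i=1}^p w_i^Tx,\qquad x\in[0,1]^d,\quad \|w_i\|_1=1, \tag{1}$$

and approximated them with $O(pd\log\frac{pd}\varepsilon)$ neurons. Their results on multivariate polynomials rest on this bound. Their lower bound is obtained by restricting the network to a line, so it cannot tell how many neurons are needed as the number of factors grows.

The best general upper bound that we know is $O(p\log\frac p\varepsilon)$. It comes from repeating the two-factor network of Yarotsky (2017); see Schwab & Zech (2019). For $x_1\cdots x_p$, Blanchard & Bennouna (2020) gave a network with two hidden layers and $O(p^{3/2}\varepsilon^{-1/2}\log\frac1\varepsilon)$ neurons. Shapira (2023) used one hidden layer, with size polynomial in $p$ and an exponent that depends on $\varepsilon$. At unrestricted depth, the only earlier lower bounds that we know are $\Omega(\log\frac1\varepsilon)$ neurons and the trivial $p$ weights.

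Our contributions, stated for $x_1\cdots x_p$, are the following.

- The optimal number of weights is $\Theta(p\log(2+\frac1{p\varepsilon}))$. This is also the optimal number of neurons when $p\le\varepsilon^{-2}$.
- When $p^{-1}\log^8p\ll\varepsilon\ll p^{-1/2}$, the optimal number of neurons is $(1+o(1))p$.
- When $p=\varepsilon^{-\alpha}$ for a fixed $\alpha\ge2$, it is $\Theta(\varepsilon^{-2})$.
- For every $p\ge\varepsilon^{-2}$, one hidden ReLU layer is optimal among networks of all depths, up to a factor $\operatorname{polylog}(1/\varepsilon)$. The exponential advantage of depth therefore begins only when there are about as many neurons as factors.

We use several ideas from other areas. The routing constructions adapt the compaction circuits of Pippenger (1996) and Asharov et al. (2020), and the peeling decoder of Goodrich & Mitzenmacher (2011). The use of codes and the kernel argument in the lower bound come from deterministic sketching; see Nelson et al. (2012) and the work cited there. The shallow network is obtained by sampling an integral representation, as in Barron (1993) and Rahimi & Recht (2007).

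Section 2 fixes the model. Section 3 gives the upper bounds, Section 4 gives the lower bounds and combines the two, and Section 5 concludes. The longer auxiliary proofs are in the appendices.

## 2 Preliminaries and problem statement

### 2.1 Feedforward neural networks

A *network* is a finite sequence of neurons. Each applies either $\sigma(t)=\max\{0,t\}$ or $\mathbb I\{t\ge0\}$ to an affine function of the inputs and the earlier neurons. The output is an affine function of the inputs and the neurons. Connections may thus skip layers, as they do in the constructions of Liang & Srikant and of Yarotsky.

The *size* is the number of neurons. The *depth* is the largest number of neurons on a directed path. The *weights* are the nonzero coefficients, including biases, and their magnitudes are unrestricted. A neuron with no nonzero coefficient can be deleted, so we may assume that the size is at most the number of weights.

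On a bounded domain every quantity in a network is bounded. Hence $O(1)$ weights suffice to store a number in a shifted ReLU, to compare two numbers, or to evaluate a Boolean gate. They also suffice to *gate* a number by a bit $\beta$, by the identity of Liang & Srikant:

$$\beta t=\sigma(t-M(1-\beta)),\qquad 0\le t\le M.$$

A signed number is gated through its positive and negative parts. Their binary expansion network, with the remainder stored at each step, extracts $n$ bits with $O(n)$ weights.

We use two consequences of Yarotsky (2017, Propositions 2 and 3).

**(M)** The product of $n$ numbers in $[-1,1]$ can be computed to accuracy $\delta$ with $O(n\log\frac n\delta)$ weights.

**(Q)** For $0\le t\le\theta$, put $t_0=t$, $t_{j+1}=2\min\{t_j,\theta-t_j\}$ and $Q_k(t,\theta)=t-\sum_{j=1}^k4^{-j}t_j$. Then $0\le Q_k\le t$ and $|\theta Q_k-t^2|\le4^{-k}\theta^2$. The function $Q_k$ needs $O(k)$ weights, even when $\theta$ is a variable.

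### 2.2 Problem statement

Throughout, $p\ge2$ and $0<\varepsilon\le1/64$, and we write $\alpha=\log p/\log(1/\varepsilon)$. Implied constants are absolute unless stated otherwise.

Let $N(p,\varepsilon)$ be the least size of a network that approximates $\Pi_p(x)=x_1\cdots x_p$ within $\varepsilon$ everywhere on $[0,1]^p$. Let $W(p,\varepsilon)$ be the least number of weights. We ask two questions.

1. What are the orders of $N(p,\varepsilon)$ and $W(p,\varepsilon)$, jointly in $p$ and $\varepsilon$?
2. For which $p$ and $\varepsilon$ does depth reduce the size substantially?

In (1), after changing the sign of $w_i$ if necessary, the negative entries of $w_i$ have total mass at most $1/2$. Then $y_i=1-w_i^Tx$ lies in $[0,3/2]$ and $f=\pm P(y)$, where

$$P(y)=\prod_i(1-y_i).$$

An affine substitution costs no neurons, so size bounds for $P$ on $[0,3/2]^p$ apply to all the functions (1). We always write $S=\sum_iy_i$. Since $|1-t|\le e^{-t/3}$ on $[0,3/2]$,

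$$|P(y)|\le e^{-S/3}. \tag{2}$$

In the upper bounds it suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

## 3 Upper bounds on product approximations

### 3.1 Approximation by deep networks

Most of the $y_i$ are $O(S/p)$, and on that scale $P$ is nearly affine. Our networks locate the few large entries and spend their precision on those. We first state three routing lemmas, which are proved in Appendix A.

**Lemma 1 (Lookup).** *Given at most $n$ records $(a_j,v_j)$ with integer keys $a_j$, and at most $n$ integer queries $q_i$, all bounded, a network with $O(n\log 2n)$ weights computes all the sums $\sum_{j:a_j=q_i}v_j$.*

Let $h_1,\dots,h_D:[n]\to[m]$ be maps, and call the elements of $[m]$ *slots*. A slot is *private* for $A\subseteq[n]$ if it equals $h_r(i)$ for exactly one pair $(i,r)\in A\times[D]$.

To *peel* $A$, start from $A_0=A$. In round $t$, each $i\in A_t$ that has a slot private for $A_t$ takes the first such slot and leaves. The remaining elements form $A_{t+1}$. Let $\beta_{t,i,r}=1$ if $i$ takes its $r$th slot in round $t$, and $\beta_{t,i,r}=0$ otherwise.

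**Lemma 2 (Peeling).** *Let $1\le k\le n$, $D=4+\lceil\log_2(n/k)\rceil$, $m=2^8Dk$ and $T=\lfloor\log_2k\rfloor+1$. There are maps $h_1,\dots,h_D$ for which every set $A$ with $|A|\le k$ is exhausted in $T$ rounds, and no slot is taken twice. A network with $O(nDT)$ weights computes all $\beta_{t,i,r}$ from the indicator vector of $A$.*

**Lemma 3 (Compaction).** *There is $\gamma>0$ such that, for all large $n$, a network with $O(n)$ weights does the following. It maps each $z\in[0,3/2]^n$ with at most $\gamma n$ nonzero entries to a vector of length $\lfloor n/2\rfloor$ with the same multiset of nonzero entries.*

Our first theorem shows that a constant number of weights per factor already gives accuracy $1/p$.

**Theorem 4.** *There is a network with $O\big(p\log(2+\frac1{p\varepsilon})\big)$ weights that approximates $P$ within $\varepsilon$ on $[0,3/2]^p$.*

*Proof.* If $p$ is bounded or $\varepsilon\le p^{-3/2}$, this follows from (M). If $\varepsilon>1/p$, replace it by $1/p$. So let $p$ be large and $p^{-3/2}\le\varepsilon\le1/p$. A final gate sets the output to zero when $S>5\ln p$, which is accurate enough by (2). Assume from now on that $S\le5\ln p$.

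We first separate the entries by magnitude. Put $n_j=\lfloor p/2^j\rfloor$, and let $J$ be the first index with $n_J\le p/\ln p$. At stage $j<J$ we hold a list of length $n_j$ with sum at most $S$, starting from $y$. Call an entry *light* if it is at most

$$\theta_j=S/(\gamma n_j).$$

At most $\gamma n_j$ entries are not light. Set the light entries aside, replace them by zeros, and apply Lemma 3. All the stages together use $O(p)$ weights and leave a list $z$ of length $n_J$.

Let $U$ be the sum of all the light entries and $V$ the sum of their squares. Each light entry is $O(p^{-1}\log^2p)$, so their cubes sum to $O(p^{-2}\log^5p)=O(\varepsilon)$. Expanding $\ln(1-t)$ gives

$$P(y)=P(z)e^{-U-V/2}+O(\varepsilon).$$

We next approximate $V$. Put $k_j=j+1+\lceil\log_4\frac1{p\varepsilon}\rceil$ and

$$\tilde V=S\cdot\sum_{j<J}\frac1{\gamma n_j}\sum_{t\text{ light at stage }j}Q_{k_j}(t,\theta_j).$$

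The double sum uses $O(\sum_jn_jk_j)=O(p\log(2+\frac1{p\varepsilon}))$ weights. By (Q) and $n_j\ge p2^{-j-1}$,

$$|\tilde V-V|\le\sum_{j<J}n_j4^{-k_j}\theta_j^2=O(\varepsilon S^2).$$

Both $V$ and $\tilde V$ are nonnegative, and $|P(z)|e^{-U}\le e^{-S/3}$. Replacing $V$ by $\tilde V$ therefore causes an error $O(\varepsilon S^2e^{-S/3})=O(\varepsilon)$.

It remains to evaluate $P(z)$, the multiplication by $S$, one exponential and one last product, each to accuracy $p^{-2}$. By (M), the first uses $O(n_J\log p)=O(p)$ weights. We compute $e^{-s}$ as $(1-s/2^r)^{2^r}$ by $r=O(\log p)$ squarings, so the other three use $O(\log^2p)$ weights. ∎

To use fewer neurons, we merge several factors into one. The next lemma bounds the resulting error without any restriction on $S$.

**Lemma 5 (Merging).** *Let $y\in[0,3/2]^p$ with $S>0$, and partition $[p]$ into classes. Let $Y_c$ be the sum of $y$ over class $c$, and put $\bar Y_c=\min\{Y_c,3/2\}$. Let $Z$ be the sum of $y_iy_j$ over the pairs $i<j$ that share a class. Then*

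$$|P(y)-P(\bar Y)|=O(Z/S^2).$$

*Proof.* Put $\phi(t)=1-\min\{t,3/2\}$. For $s,t\ge0$,

$$|\phi(s)\phi(t)-\phi(s+t)|\le3st.$$

Indeed, the left side equals $st$ if $s+t\le3/2$. Otherwise we may assume $s>3/4$, and both terms are within $t$ of $\phi(s)$.

By induction, $\prod_{i\in c}\phi(y_i)$ and $\phi(Y_c)$ differ by at most three times the contribution of class $c$ to $Z$. Both have modulus at most $e^{-\bar Y_c/3}$. Put $\bar S=\sum_c\bar Y_c$. Replacing one class at a time, or bounding the two products separately, gives

$$|P(y)-P(\bar Y)|\le\min\{5Z,2\}\,e^{-\bar S/3}.$$

We have $\sum_cY_c^2\le\frac32S+2Z$. By the Cauchy–Schwarz inequality,

$$S^2\le\bar S\sum_{c:Y_c>0}\frac{Y_c^2}{\bar Y_c}\le\bar S\Big(S+\frac23\sum_cY_c^2\Big)\le4\bar S\max\{S,Z\}.$$

If $Z\le S$, the error is at most $5Ze^{-S/12}=O(Z/S^2)$. If $Z>S$, it is at most $6/\bar S\le24Z/S^2$. ∎

When $S=0$, merging causes no error. We now show that one neuron per factor is asymptotically enough for accuracy close to $1/p$.

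**Theorem 6.** *There is a network of size $p+O\big(\sqrt{p/\varepsilon}\,\log^4p\big)$ that approximates $P$ within $\varepsilon$ on $[0,3/2]^p$.*

*Proof.* For $\varepsilon<1/p$ this follows from (M). Otherwise put $b=\lfloor\sqrt{p\varepsilon}\rfloor$, $n=\lceil p/b\rceil$ and $k=\lceil1/\varepsilon\rceil\le n$. Both $n$ and $kb$ are $O(\sqrt{p/\varepsilon})$. Arrange $y$ as an $n\times b$ array $(y_{i,s})$, padded with zeros.

Let $A$ be the set of rows whose sum exceeds $\varepsilon S$. Then $|A|\le k$. Merge each row outside $A$ into one class, and leave the other entries unmerged. This partition has $Z\le\varepsilon S^2$, so by Lemma 5 it changes $P$ by $O(\varepsilon)$. The indicator of $A$ and the merged factors use $O(n)$ neurons.

It remains to collect the entries of the rows in $A$ into a short list. Apply Lemma 2, which gives $D,T=O(\log p)$ and $m=O(k\log p)$. For a slot $c$ and a column $s$, define

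$$u^t_{c,s}=\sum_{(i,r):\ i\in A_t,\ h_r(i)=c}y_{i,s}.$$

We spend $p$ ReLUs on the numbers $y_{i,s}\mathbb I\{i\in A\}$. Each $u^0_{c,s}$ is a fixed linear combination of them.

Suppose that $u^t$ is available. The quantities

$$\chi_c=\sum_{(i,r):h_r(i)=c}\beta_{t,i,r},\qquad a_{c,r'}=\sum_{(i,r):h_r(i)=c}\beta_{t,i,r}\,h_{r'}(i)$$

are fixed linear combinations of known bits. Compute $v^t_{c,s}=\chi_cu^t_{c,s}$ by gating. If row $i$ takes slot $c$ in round $t$, then $c$ is private, so $v^t_{c,s}=y_{i,s}$ and $a_{c,r'}=h_{r'}(i)$. For every other slot, $v^t_{c,s}=0$. Hence

$$u^{t+1}_{c',s}=u^t_{c',s}-\sum_{(c,r'):\ a_{c,r'}=c'}v^t_{c,s}.$$

For each column, this update is one application of Lemma 1 with $mD$ records. All the rounds together use

$$O(nDT+TbmD\log p)=O\big(\sqrt{p/\varepsilon}\,\log^4p\big)$$

neurons.

No slot is taken twice, so the $mb$ numbers $\sum_tv^t_{c,s}$ are the entries of the rows in $A$, together with zeros. By (M), the final product needs $O((n+mb)\log p)$ further neurons. ∎

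When $p$ is much larger than $\varepsilon^{-2}$, the size can be far below $p$.

**Theorem 7.** *There is a network of size $O\big(\varepsilon^{-2}\min\{\lceil\alpha\rceil^2,\log p\}\big)$ that approximates $P$ within $\varepsilon$ on $[0,3/2]^p$.*

*Proof.* Suppose that $g_1,\dots,g_r:[p]\to[q]$ are maps with $q\ge1/\varepsilon$, and that any two distinct indices collide under at most $\varepsilon r$ of them. Each map defines a partition of $[p]$. The average of $Z$ over these partitions is at most $\varepsilon S^2$.

By Lemma 5, the average of the $r$ merged products is within $O(\varepsilon)$ of $P(y)$. Each has $q\ge1/\varepsilon$ factors, so Theorem 4 computes it with $O(q)$ neurons. The total size is $O(qr)$.

We choose the maps in either of two standard ways.

- Put $k=\lceil\alpha\rceil$ and take a prime $q\in[k/\varepsilon,2k/\varepsilon]$. Since $q^k\ge p$, we can assign to the indices distinct polynomials of degree less than $k$ over $\mathbb F_q$. Use the $r=q$ evaluation maps. Each pair collides fewer than $k\le\varepsilon r$ times.
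- Take $q=\lceil2/\varepsilon\rceil$ and $r=\lceil12\varepsilon^{-1}\ln p\rceil$ independent random maps. By the Chernoff bound, a given pair collides more than $\varepsilon r$ times with probability at most $e^{-\varepsilon r/6}\le p^{-2}$. Some choice therefore works for all pairs. ∎

### 3.2 Approximation by shallow networks

Up to logarithmic factors, the bound of Theorem 7 can be reached without depth, step units or skip connections.

**Theorem 8.** *There is an absolute constant $C$ such that every function (1) is approximated within $\varepsilon$ on $[0,1]^d$ by a network with one hidden layer of*

$$O\big(\varepsilon^{-2}\log^C(1/\varepsilon)\,\log(2\min\{p,d\})\big)$$

*ReLUs.*

**Remark:** The proof is in Appendix B. Its main step is to write $1-t\approx\mathbb E e^{\omega t}$ for a bounded random variable $\omega$ in the left half-plane. Because the representing measure is a probability measure, taking a $p$-fold product does not increase its mass. For fixed $d$, the resulting size is bounded independently of the degree $p$.

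## 4 Lower bounds on product approximations

We give two lower bounds. The first uses only the number of linear forms through which the network sees its input, so it holds for arbitrary activation functions.

We need Theorem 1.1 of Alon (2009). Suppose that a real $p\times p$ matrix has diagonal entries of modulus at least $1/2$ and off-diagonal entries of modulus at most $\eta$, where $\frac1{2\sqrt p}\le\eta<\frac14$. Then its rank is $\Omega\big(\frac{\log p}{\eta^2\log(1/\eta)}\big)$.

**Theorem 9.** *If a network of size $N$ approximates $\Pi_p$ within $\varepsilon$, then*

$$N+1\ge\frac{(1-8\varepsilon)^2\,p}{(1+8\varepsilon)^2+64p\varepsilon^2}. \tag{3}$$

*If moreover $p\ge\varepsilon^{-2}$, then $N=\Omega(\alpha\varepsilon^{-2})$.*

*Proof.* We use the variables $y=1-x$. The input enters each neuron, and the output, through one linear form. Let $K$ be the common kernel of these $N+1$ forms. Two inputs that differ by an element of $K$ give the same output.

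Take $z\in K$ with $\|z\|_1=1/2$ and $z_i>0$. Write $z=z^+-z^-$ and put

$$y=z^++(1-z_i)e_i,\qquad y'=z^-+(1-z_i)e_i.$$

Both points lie in $[0,1]^p$, and $y-y'=z$. Since $y_i=1$, we have $P(y)=0$. On the other hand,

$$P(y')=z_i\prod_{j\ne i}(1-z_j^-)\ge z_i/2.$$

Thus $z_i\le4\varepsilon$. By scaling and changing sign, $|z_i|\le8\varepsilon\|z\|_1$ for all $z\in K$ and all $i$.

By the Hahn–Banach theorem there are vectors $u_i$ with $\|u_i\|_\infty\le8\varepsilon$ and $e_i-u_i\in K^\perp$. The matrix $M$ with rows $e_i-u_i$ has rank at most $N+1$. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ gives (3).

If $p\ge\varepsilon^{-2}$, Alon's theorem with $\eta=8\varepsilon$ gives $N+1=\Omega(\alpha\varepsilon^{-2})$. Finally $N\ge1$, because no affine function approximates $x_1x_2$ with error less than $1/4$. ∎

The second bound applies the strong convexity argument of Liang & Srikant on a subspace of dimension about $p/2$ in place of a line.

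**Theorem 10.** *Let $m=\lfloor p/2\rfloor$. There is an absolute constant $c>0$ such that every network of size $N$ and depth $L$ that approximates $\Pi_p$ within $\varepsilon$ satisfies*

$$\varepsilon\ge\frac cp\,4^{-N/m}\qquad\text{and}\qquad\varepsilon\ge\frac cp\,\big(e(1+N/m)\big)^{-2L}.$$

*Proof.* Put $h=1/(4p)$. For $t\in[-h,h]^m$, set $x_{2k-1}=1-h+t_k$ and $x_{2k}=1-h-t_k$, and set $x_p=1$ if $p$ is odd. The product becomes

$$F(t)=\prod_{k=1}^m\big((1-h)^2-t_k^2\big).$$

Each factor lies in $[1-2h,1]$, so $F\ge3/4$. The gradient $g=\nabla\ln F$ satisfies $\|g\|_2^2\le m(8h/3)^2<1$, and $\nabla^2\ln F\preceq-2I$. Therefore

$$\nabla^2F=F\cdot(gg^T+\nabla^2\ln F)\preceq-\tfrac34I.$$

Partition $[-h,h]^m$ into cells according to which neurons have a nonnegative argument. By induction along the network, each cell is convex and the output is affine on it. If $t$ and $t'$ lie in one cell, comparing them with their midpoint gives

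$$\tfrac3{32}\|t-t'\|_2^2\le2\varepsilon.$$

So each cell lies in a ball of radius $5\sqrt\varepsilon$ and has volume at most $(50\pi e\varepsilon/m)^{m/2}$. The cube has volume $(2p)^{-m}$. Hence there are at least $(c/(p\varepsilon))^{m/2}$ cells.

There are at most $2^N$ cells, which gives the first bound. By the usual count for hyperplane arrangements, each layer splits each existing cell into at most $\sum_{j\le m}\binom Nj\le(e(1+N/m))^m$ parts. This gives the second bound. ∎

We can now answer the first question of Section 2.2.

**Corollary 11.** *The following estimates hold.*

1. *$W(p,\varepsilon)=\Theta\big(p\log(2+\frac1{p\varepsilon})\big)$ for all $p$ and $\varepsilon$.*
2. *$N(p,\varepsilon)=\Theta\big(p\log(2+\frac1{p\varepsilon})\big)$ if $p\le\varepsilon^{-2}$.*
3. *$N(p,\varepsilon)=(1+o(1))p$ if $p\varepsilon^2\to0$ and $p\varepsilon/\log^8p\to\infty$.*
4. *If $p\ge\varepsilon^{-2}$, then $\Omega(\alpha\varepsilon^{-2})\le N(p,\varepsilon)\le O\big(\alpha\varepsilon^{-2}\min\{\alpha,\log\frac1\varepsilon\}\big)$. In this range, one hidden layer of $O\big(N(p,\varepsilon)\log^{C+1}\frac1\varepsilon\big)$ ReLUs suffices.*

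*Proof.* Theorem 10 gives

$$W\ge N\ge\frac m2\log_2\frac1{p\varepsilon}-O(p).$$

Every input must be used, so $W\ge p$. For $p\le\varepsilon^{-2}$, inequality (3) and $N\ge1$ give $N=\Omega(p)$. These facts and Theorem 4 prove parts 1 and 2. Part 3 follows from (3) and Theorem 6. Part 4 follows from Theorems 7, 8 and 9. ∎

The threshold is easiest to see in terms of $E(p,N)$, the infimum of the uniform error for $\Pi_p$ over networks of size at most $N$ and any depth.

**Corollary 12.** *Fix $\delta\in(0,1/2)$ and let $p$ be large. Let $C_0$ be a sufficiently large absolute constant. With implied constants depending only on $\delta$:*

| Size | Best error $E(p,N)$ |
|---|---|
| $p^\delta\le N\le(1-\delta)p$ | $\Theta(N^{-1/2})$ |
| $(1+\delta)p\le N\le C_0p$ | between $\Omega(p^{-1})$ and $O(p^{-1}\log^8p)$ |
| $N\ge C_0p$ | $p^{-1}2^{-\Theta(N/p)}$ |

*Proof.* In the first row, $64N\varepsilon^2\le\delta/2$ contradicts (3) for large $p$. For the upper bound, apply Theorem 7 with $\varepsilon$ a large constant times $N^{-1/2}$, so that $\alpha\le3/\delta$. In the other two rows, the lower bounds follow from Theorem 10, and the upper bounds follow from Theorems 6 and 4 respectively. ∎

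**Remarks:** (i) These results also answer the second question. In the first row, one hidden layer attains the optimal error up to a power of $\log N$. With $N=Kp$ neurons and $K$ large, deep networks have error $p^{-1}2^{-\Theta(K)}$, while networks of fixed depth $L$ have error $\Omega_L(p^{-1}K^{-2L})$.

(ii) The product $\Pi_p$ is one of the functions (1) whenever $d\ge p$. For such $d$, the size estimates in both corollaries therefore hold for the worst case over the whole class in Theorem 8 of Liang & Srikant.

## 5 Conclusions

For products on the unit cube, we have determined the optimal number of weights up to a constant. We have done the same for the number of neurons whenever $p$ is at most a fixed power of $1/\varepsilon$. Below one neuron per factor, depth saves at most logarithmic factors. At one neuron per factor, the best error falls from about $p^{-1/2}$ to about $p^{-1}$, and exponential convergence begins after that.

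Two points remain open. When $p$ is superpolynomial in $1/\varepsilon$, our size bounds differ by the factor $\min\{\alpha,\log\frac1\varepsilon\}$, the same factor that separates Alon's rank bound from the constructions using codes. Also, Theorems 4, 6 and 7 use step units and skip connections, and we have not shown that the same bounds hold without them.

## References

- M. Ajtai, J. Komlós and E. Szemerédi. An $O(n\log n)$ sorting network. *STOC*, 1983.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 2009.
- G. Asharov, W.-K. Lin and E. Shi. Sorting short keys in circuits of size $o(n\log n)$. arXiv:2010.09884, 2020.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 1993.
- M. Blanchard and M. A. Bennouna. The representation power of neural networks: breaking the curse of dimensionality. arXiv:2012.05451, 2020.
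- A. J. Durán. The Stieltjes moments problem for rapidly decreasing functions. *Proceedings of the AMS* 107, 1989.
- M. T. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. *Allerton Conference*, 2011.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Liang and R. Srikant. Why deep neural networks for function approximation? *ICLR*, 2017. arXiv:1610.04161.
- J. Nelson, H. L. Nguyễn and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.
- N. Pippenger. Self-routing superconcentrators. *Journal of Computer and System Sciences* 52, 1996.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- C. Schwab and J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. *Analysis and Applications* 17, 2019.
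- I. Shapira. Expressivity of shallow and deep neural networks for polynomial approximation. arXiv:2303.03544, 2023.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* For each query, add the two records $(q_i\pm\frac12,0)$. Sort all the records by key with the network of Ajtai et al. (1983), which has $O(n\log 2n)$ comparators. Each comparator computes one bit and swaps two records by gating, so it uses $O(1)$ weights.

Form the running sums of the values in sorted order. Send these sums back through the same swaps in reverse order. The difference of the sums that arrive at the two records of $q_i$ is the required answer. ∎

*Proof of Lemma 2.* Choose all the values $h_r(i)$ independently and uniformly. Fix $A$ with $|A|=s\le k$, and reveal its $Ds$ values in order. Each repeats an earlier value with conditional probability at most $Ds/m=2^{-8}s/k$. The probability of at least $Ds/4$ repeats is at most

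$$2^{Ds}(2^{-8}s/k)^{Ds/4}\le(2^{-D}s/k)^s.$$

There are at most $(en/s)^s$ sets of size $s$, and $\sum_{s\ge1}(e/16)^s<1$. So for some choice of the maps, every such set has fewer than $Ds/4$ repeats.

For this choice, fewer than $Ds/2$ pairs $(i,r)$ share their slot with another pair. Hence at least half of the elements of $A$ have a private slot, and $T$ rounds exhaust $A$. A slot taken in round $t$ belongs to no other element of $A_t$, so it is never taken again.

One round needs a threshold test on the load of each slot, with total fan-in $nD$, and $O(D)$ Boolean gates per element. This is $O(nD+m)=O(nD)$ weights. ∎

*Proof of Lemma 3.* We divide the list into dense and sparse blocks, as Asharov et al. do, and treat the sparse blocks by a table lookup.

Fix $\kappa>0$ so small that, for every large $\ell$, Lemma 2 on $\ell$ elements with $k=\lceil\kappa\ell\rceil$ uses at most $\ell/8$ slots. Then $D=O(1)$. Put $\gamma=\kappa^2$. Split $z$ into $n'=\lceil n/\ell\rceil$ blocks of length $\ell=\lfloor\frac12\log_2n\rfloor$, padding with zeros. Call a block *dense* if it has more than $\kappa\ell$ nonzero entries. There are at most $\kappa n'$ dense blocks, and $O(n)$ weights identify them.

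Peel the set of dense blocks and store the bits $\sum_t\beta_{t,i,r}$. This uses $O(n'\log n')=O(n)$ weights. Gate each entry by the $D$ bits of its block, and add the results into the corresponding slots, each of which holds a whole block. With $O(n)$ weights, this moves the dense blocks into a list of length at most $\ell n'/8$.

Within any other block, peeling the support assigns the nonzero entries to distinct slots among at most $\ell/8$. This assignment is described by $D\ell$ bits that depend only on the support. Make a fixed table with one record for each of the $2^\ell\le\sqrt n$ possible supports. Its key encodes the support in binary. Its value encodes the $D\ell$ bits, and is zero for dense supports.

By Lemma 1, all $n'$ blocks can consult this table with $O((\sqrt n+n')\log n)=O(n)$ weights. Extracting the bits and gating the entries uses $O(\ell)$ weights per block. We obtain a second list of length at most $\ell n'/8$. For large $n$ the two lists have total length at most $\lfloor n/2\rfloor$, and we pad with zeros. ∎

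## Appendix B: Proof of Theorem 8

We may assume that $\varepsilon$ is small. Put $\lambda=\ln(1/\varepsilon)$ and $\nu=16\lambda$. The proof has three parts. We write $P$ as an expected exponential, expand the exponential in ReLUs, and sample the expansion.

We use the following case of Hoeffding's inequality. If the $a_i$ are independent, $|a_i|\le B$ and $\mathbb Ea_i\le-1/2$, then for $y\in[0,3/2]^p$,

$$\Pr(a^Ty>-S/4)\le e^{-S/(48B^2)}. \tag{4}$$

**Part 1: a random exponent.** Let $\tau$ be the $4$-periodic function equal to $1-|t|$ on $[-2,2]$. Its Fourier series is

$$\tau(t)=\sum_{j\in\mathbb Z\text{ odd}}\frac4{\pi^2j^2}e^{i\pi jt/2}.$$

The function $\psi(t)=\tau(t)+2\sigma(-t)$ is Lipschitz and equals $1-t$ on $[-2,2]$. Let $G$ be a centered Gaussian of variance $1/\nu$, and put $\Phi(t)=\mathbb E\psi(t+G)$. Since $\Pr(|G|>1/2)\le2\varepsilon^2$, Gaussian tail bounds give

$$\Phi(0)=1+O(\varepsilon^2),\qquad \Phi'(t)=-1+O(\varepsilon^2)\quad(0\le t\le3/2).$$

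In the identity $\mathbb E\sigma(-t-G)=\sqrt{\nu/2\pi}\int_0^\infty re^{-\nu(r+t)^2/2}dr$, expand the square and write $e^{-\nu t^2/2}$ as a Fourier integral. This gives

$$\Phi(t)=\sum_{j\text{ odd}}\frac{4e^{-\pi^2j^2/(8\nu)}}{\pi^2j^2}e^{i\pi jt/2}+\frac\nu\pi\int_0^\infty\!\!\int_{\mathbb R}re^{-\nu(r^2+s^2)/2}e^{\nu(-r+is)t}\,ds\,dr.$$

Thus $\Phi(t)=\int e^{\omega t}d\mu(\omega)$ for a positive measure $\mu$ on $\{\operatorname{Re}\omega\le0\}$ that is invariant under conjugation. Both parts of $\mu$ carry the factor $e^{-|\omega|^2/(2\nu)}$, so

$$\int_{|\omega|>\nu}(1+|\omega|)\,d\mu\le\nu^{O(1)}e^{-\nu/4}=O(\varepsilon^2).$$

Restrict $\mu$ to $|\omega|\le\nu$ and normalize it. We obtain a random variable $\omega$ for which $\varphi(t)=\mathbb Ee^{\omega t}$ is real and $|\varphi'+1|\le\varepsilon$ on $[0,3/2]$. In particular, $\mathbb E\operatorname{Re}\omega\le-1/2$ and $\mathbb E\operatorname{Im}\omega=0$. On $[0,3/2]$ we also have $|\varphi(t)-(1-t)|\le\varepsilon t$, and hence $|\varphi(t)|\le e^{-t/3}$.

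Take independent copies $\omega_1,\dots,\omega_p$, and let $u$ and $v$ be the real and imaginary parts of $\sum_j\omega_jy_j$. Replacing one factor at a time gives

$$|\mathbb E[e^u\cos v]-P(y)|=\Big|\prod_j\varphi(y_j)-P(y)\Big|\le\varepsilon Se^{1/2-S/3}\le2\varepsilon.$$

Put $S_1=48\nu^2\lambda$ and $V=\nu S_1=O(\lambda^4)$. Let $f_2(v)=\chi(v/V)\cos v$, where $\chi$ is a fixed smooth compactly supported function with values in $[0,1]$ that equals $1$ on $[-1,1]$. If $S\le S_1$, then $|v|\le V$. If $S>S_1$, then $\mathbb Ee^u\le2\varepsilon$ by (4). In both cases,

$$|\mathbb E[e^uf_2(v)]-P(y)|\le4\varepsilon. \tag{5}$$

**Part 2: expansion in ReLUs.** By Durán (1989), every sequence is the moment sequence of a Schwartz function supported in $[0,\infty)$. We can therefore fix a real Schwartz function $f_1$ that equals $e^u$ for $u\le0$ and has all moments zero. Its Fourier transform vanishes to infinite order at $0$.

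We use the convention $f(u)=\int\hat f(\xi)e^{i\xi u}d\xi$. Writing the frequency of $v$ as $t\xi$ gives

$$f_1(u)f_2(v)=\int g_t(u+tv)\,dt,\qquad g_t(z)=\int|\xi|\hat f_1(\xi)\hat f_2(t\xi)e^{i\xi z}d\xi.$$

Each $g_t$ is a real Schwartz function. Put $H(t,b)=g_t''(b)$. We claim that

$$|H(t,b)|=O\big(V^7(1+|t|+|b|)^{-6}\big). \tag{6}$$

To bound $t^jb^lH(t,b)$ for $j+l\le6$, integrate by parts $l$ times in $\xi$. Apart from constants and the factor $e^{i\xi b}$, every resulting integrand has the form

$$K(\xi)\,t^{j+k}\hat f_2^{(k)}(t\xi)=\big[K(\xi)\xi^{-j-k}\big]\cdot\big[(t\xi)^{j+k}\hat f_2^{(k)}(t\xi)\big].$$

Here $k\le l$, and $K$ is a derivative of $|\xi|^3\hat f_1(\xi)$. The first bracket is a fixed integrable function, because $K$ vanishes to infinite order at $0$. The second is bounded by the $L^1$ norm of the $(j+k)$th derivative of $v^kf_2(v)$, which is $O(V^{k+1})$. This proves (6).

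Let $\rho_b(z)=\sigma(z-b)-\sigma(z)$. This function is $1$-Lipschitz, has modulus at most $|b|$, and vanishes for $z\le-|b|$. We have $g_t(z)=\int g_t''(b)\sigma(z-b)\,db$ and $\int g_t''=0$. Since $u\le0$, estimate (5) becomes

$$P(y)=\iint H(t,b)\,\mathbb E\rho_b(a^Ty)\,dt\,db+O(\varepsilon),\qquad a_j=\operatorname{Re}\omega_j+t\operatorname{Im}\omega_j. \tag{7}$$

**Part 3: sampling.** Each $y_i$ is a nonnegative affine function on $[0,1]^d$. It is therefore a nonnegative combination of the $2d$ functions $x_k$ and $1-x_k$. Using either this representation or the coordinate vectors, we see that $y/S$ always lies in the convex hull of $J\le\min\{p,2d\}$ fixed nonnegative vectors of $\ell_1$ norm one, provided $S>0$. Put $n=\lceil\varepsilon^{-2}\ln(2J)\rceil$.

Let $(\phi_s,a_s)$, $s\le n$, be independent copies of a random pair $(\phi,a)$. Suppose that $\phi$ is $8$-Lipschitz, $|\phi(0)|\le B$ and $\|a\|_\infty\le B$. Let $z$ range over the multiples of that convex hull by scalars in $[0,R]$, where $R\ge1$. Symmetrization, the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) and the maximal inequality for $2J$ sub-Gaussian variables give

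$$\mathbb E\sup_z\Big|\frac1n\sum_s\phi_s(a_s^Tz)-\mathbb E\phi(a^Tz)\Big|=O\Big(RB\sqrt{\frac{\ln 2J}n}\Big)=O(RB\varepsilon). \tag{8}$$

Split the integral in (7) over the shells $2^{k-1}\le1+|t|+|b|<2^k$, $k\ge1$. By (6), the mass of $|H|$ on shell $k$ is $M_k=O(V^72^{-4k})$.

Fix a shell with $M_k>0$ and put $B=2^k\nu$. Draw $(t,b)$ from it with density $|H|/M_k$, and draw the $\omega_j$ independently. Set

$$F(y)=\operatorname{sign}H(t,b)\cdot\rho_b(a^Ty).$$

The shell contributes $M_k\,\mathbb EF(y)$ to (7), and both $|b|$ and $\|a\|_\infty$ are at most $B$. We compare $\mathbb EF$ with the mean of $n$ samples in two ranges, divided at $S_0=48B^2\lambda$.

- On $\{S\le S_0\}$, the expected uniform error is $O(B^3\lambda\varepsilon)$ by (8).
- On $\{S>S_0\}$, let $\theta$ be zero below $-1/4$, one above $-1/8$, and linear in between. Since $S\ge8B$, we have $|F(y)|\le B\,\theta(a^Ty/S)$. Applying (4) conditionally on $t$ gives $\mathbb E\theta(a^Ty/S)\le\varepsilon$. By (8) with $R=1$, the sample mean of $\theta(a^Ty/S)$ has expected supremum $O(B\varepsilon)$. The expected uniform error for $F$ is therefore $O(B^2\varepsilon)$.

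Some choice of samples thus approximates the contribution of shell $k$ with $2n$ ReLUs and uniform error $O(M_kB^3\lambda\varepsilon)=O(2^{-k}\lambda^{32}\varepsilon)$. We discard the shells with $2^k>1/\varepsilon$, which together contribute at most $\sum2^kM_k=O(V^7\varepsilon^3)$.

The remaining shells give one hidden layer of $O(\lambda\varepsilon^{-2}\log 2J)$ ReLUs, with error $O(\lambda^{32}\varepsilon)$. Replacing $\varepsilon$ by a small constant times $\varepsilon/\lambda^{32}$ proves the theorem with $C=65$. We have not tried to optimize this exponent. ∎
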